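# Enlarged and exact radii of convergence for Newton's method under hypotheses on the mth Fréchet derivative

Claude

*Autonomous unpublished manuscript*

**Abstract.** Argyros derived a radius of convergence $\delta_0$ for Newton's method from bounds on the derivatives of orders $2,\dots,m$ at the solution and a center-Lipschitz condition on the $m$th derivative. Under the same hypotheses, assumed on a ball of radius greater than $\delta_0$, we obtain an explicit larger radius in every uniformly non-square Banach space, with a better constant in Hilbert space. We determine the exact radius on the real line. It is also the exact radius in every real Hilbert space if the bounds of even order are small. In the real spaces $\ell_1^3$ and $\ell_\infty^3$ the radius $\delta_0$ cannot be enlarged.

*2020 Mathematics Subject Classification*: 65J15, 47J25, 46B20.

*Key words and phrases*: Newton's method, radius of convergence, $m$th Fréchet derivative, uniformly non-square space, Hilbert space.

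## 1. Introduction

Let $E_1,E_2$ be nonzero real Banach spaces, let $m\ge2$, and let $F:U(x^*,\alpha)\subseteq E_1\to E_2$ be of class $C^m$ on an open ball of radius $\alpha\in(0,\infty]$. Assume that the center $x^*$ solves

$$F(x)=0\tag{1}$$

and that $F'(x^*)$ is invertible. We ask how far from $x^*$ one may start Newton's method

$$x_{n+1}=G(x_n),\qquad G(x)=x-F'(x)^{-1}F(x).\tag{2}$$

Given $\alpha_2>0$ and $\alpha_3,\dots,\alpha_{m+1}\ge0$, let $T$ be the class of such operators satisfying

$$\|F'(x^*)^{-1}F^{(k)}(x^*)\|\le\alpha_k\qquad(2\le k\le m),\tag{3}$$

$$\|F'(x^*)^{-1}[F^{(m)}(x)-F^{(m)}(x^*)]\|\le\alpha_{m+1}\|x-x^*\|\qquad(x\in U(x^*,\alpha)).\tag{4}$$

The *exact radius* $R(E_1)$ is the largest $\rho\le\alpha$ such that (2) is well defined and converges to $x^*$ for all $F\in T$ and all $x_0\in U(x^*,\rho)$. Put

$$L(t)=\sum_{k=2}^{m+1}\frac{\alpha_kt^{k-2}}{(k-2)!},\qquad \ell(t)=\int_0^tL(\xi)\,d\xi,\qquad \nu(t)=\int_0^t\xi L(\xi)\,d\xi.\tag{5}$$

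Define $\delta>0$ by $\ell(\delta)=1$, and let $\delta_0$ be the positive fixed point of

$$g(t)=\frac{\nu(t)}{1-\ell(t)}\qquad(0\le t<\delta).\tag{6}$$

Argyros [1, Theorem 1] proved that $R(E_1)\ge\min\{\alpha,\delta_0\}$. His theorem is stated as an equivalence, but its proof concerns sufficiency only. Since it settles the case $\alpha\le\delta_0$, **we assume throughout that $\alpha>\delta_0$**. We write $\beta=g^{-1}(\alpha)$, with $\beta=\delta$ if $\alpha=\infty$. Thus $\delta_0<\beta<\alpha$.

For a Lipschitz continuous first derivative, the classical radius goes back to Rheinboldt [9] and Traub and Woźniakowski [10]. Wang [11] and Ferreira [6] extended it to general majorants. Applied to $T$, their theorems again give $\delta_0$, which is optimal in their larger classes. Refinements use two majorants [2] or more general conditions on $F^{(m)}$ [3]. We know of no earlier result that obtains more than $\delta_0$ from (3) and (4).

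The function that shows optimality in the majorant theory has second derivative $-L(|x|)\operatorname{sgn}x$. This jumps at the solution, so the function is not in $T$. We exploit this by estimating two Newton steps together, using the fact that both involve the same bilinear operator $F''(x^*)$. Following James [7], a space is *uniformly non-square* if, for some $J\in[1,2)$,

$$\min\{\|u+v\|,\|u-v\|\}\le J\qquad\text{whenever }\|u\|=\|v\|=1.\tag{7}$$

By Clarkson's inequalities [5], $L_p$ satisfies (7) with $J=\max\{2^{1/p},2^{1-1/p}\}$ for $1<p<\infty$.

Theorem 1 gives an explicit radius greater than $\delta_0$ in every such space, and this radius is exact for an interval of values of $\alpha$ (Corollary 1). Theorem 2 determines $R(\mathbb R)$ for all $m$ and all constants. Theorem 3 extends that formula to Hilbert spaces when the constants of even order in (3) are small. Theorem 4 shows that no result valid in all Banach spaces can obtain more than $\delta_0$ from (3) and (4). We do not determine the exact Hilbert space radius for all constants. For quadratic operators we locate it to within 1.5%.

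The convergence statements also apply to complex spaces, regarded as real ones. The optimality statements refer to real spaces and to $T$ as defined above. In [1] it is also assumed that $x^*$ is the only zero in $U(x^*,\alpha)$. We do not use this assumption. By Taylor's formula it is automatic when $\sum_{k=2}^{m+1}\alpha_k\alpha^{k-1}/k!\le1$, in particular when $\alpha\le\delta$.

## 2. Convergence analysis

By translation and affine invariance we may take $x^*=0$, $E_1=E_2=E$ and $F'(0)=I$. For $F\in T$, Taylor's formula gives

$$\Big\|F''(x)-\sum_{k=2}^m\frac{F^{(k)}(0)x^{k-2}}{(k-2)!}\Big\|\le\frac{\alpha_{m+1}\|x\|^{m-1}}{(m-1)!}.\tag{8}$$

In particular,

$$\|F''(0)\|\le\alpha_2,\qquad\|F''(x)-F''(0)\|\le L(\|x\|)-\alpha_2.\tag{9}$$

We set $B=-F''(0)/\alpha_2$, so that $\|B\|\le1$.

Since $L$ is nondecreasing, so is $\nu(t)/t^2$, and $\nu(t)\ge t\ell(t)/2$. On $[\delta_0,\delta]$ we also have $\nu(t)\ge t(1-\ell(t))$. Hence

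$$\tfrac12\alpha_2t^2\le\nu(t)\le\tfrac12t^2L(t),\qquad\text{and}\qquad\nu(t)\ge t/3\ \text{ for }\delta_0\le t\le\delta.\tag{10}$$

The loss in the usual one-step estimate will be measured by

$$\Delta(t,s)=\int_0^tL(\xi)(s+\xi)\,d\xi-s.\tag{11}$$

For $t<\delta$ this equals $(1-\ell(t))(g(t)-s)$.

**LEMMA 1.** *Let $F\in T$ and $x=tu$, where $\|u\|=1$ and $0<t<\min\{\alpha,\delta\}$. Then $G(x)$ exists. Write $G(x)=-sv$ with $s\ge0$ and $\|v\|=1$. Then*

$$sv=-\int_0^tF''(\xi u)(u,sv+\xi u)\,d\xi,\tag{12}$$

$$\Delta(t,s)\ge\frac{s\,\nu(t)}{\max\{s,t\}}\,(2-\|u+v\|),\tag{13}$$

*and, for every linear functional $\varphi$ with $\|\varphi\|\le1$,*

$$\Delta(t,s)+s(1-\varphi v)\ge\alpha_2ts\,[1-\varphi B(u,v)]+\tfrac12\alpha_2t^2[1-\varphi B(u,u)].\tag{14}$$

*Proof.* The operator $F'(x)$ is invertible because $\|F'(x)-I\|\le\ell(t)<1$. For any $y$, differentiation of $F(\xi u)+F'(\xi u)(y-\xi u)$ with respect to $\xi$ gives

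$$F(x)+F'(x)(y-x)=y+\int_0^tF''(\xi u)(u,y-\xi u)\,d\xi.\tag{15}$$

This identity holds for all $t<\alpha$. With $y=G(x)$ it becomes (12).

To get (13), take norms in (12) and use

$$\|sv+\xi u\|\le s+\xi-\min\{s,\xi\}(2-\|u+v\|),\qquad\min\{s,\xi\}\ge\frac{s\xi}{\max\{s,t\}}.$$

Finally, (12) and (9) give

$$s\varphi v\le\alpha_2ts\,\varphi B(u,v)+\tfrac12\alpha_2t^2\varphi B(u,u)+\int_0^t(L(\xi)-\alpha_2)(s+\xi)\,d\xi,$$

which is (14). ∎

In particular $\Delta(t,s)\ge0$, that is, $\|G(x)\|\le g(\|x\|)$. This is the estimate of [1]. It gives quadratic convergence as soon as an iterate lies in $U(0,\delta_0)$. The next lemma bounds the combined loss in two consecutive steps from below.

**LEMMA 2.** *Let $F\in T$, $x=tu$, $G(x)=-sv$ and $G^2(x)=rw$, where $u,v,w$ are unit vectors, $0<t,s<\min\{\alpha,\delta\}$ and $r>0$.*

(a) *If $E$ satisfies (7), then at least one of the following holds:*

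$$\Delta(t,s)\ge(2-J)\frac{s\,\nu(t)}{\max\{s,t\}},\tag{16}$$

$$\Delta(t,s)+\Big(1+\frac{\max\{r,s\}^2}{r\,\nu(s)}\Big)\Delta(s,r)\ge(2-J)\,\alpha_2s\min\{t,s/2\}.\tag{17}$$

(b) *If $E$ is a Hilbert space, then for every $\Lambda>0$,*

$$\Delta(s,r)+\Lambda\Delta(t,s)\ge\frac{\alpha_2s^2}{2}\Big(1-\frac K{16}\Big),\qquad K=\frac sr+\frac{4s}{\Lambda t}+\frac{2s^2}{\Lambda t^2}.\tag{18}$$

*Proof.* Apply (14) to the second step, with $-v,-w,-\varphi$ in place of $u,v,\varphi$. The signs in the brackets change:

$$\Delta(s,r)+r(1-\varphi w)\ge\alpha_2sr\,[1+\varphi B(v,w)]+\tfrac12\alpha_2s^2[1+\varphi B(v,v)].\tag{19}$$

All four brackets in (14) and (19) are nonnegative.

(a) If $\|u+v\|\le J$, then (13) gives (16). Otherwise $\|u-v\|\le J$. Choose $\varphi$ of norm one with $\varphi(v+w)=\|v+w\|$. By (13) for the second step,

$$s(1-\varphi v)+r(1-\varphi w)\le\max\{r,s\}(2-\|v+w\|)\le\frac{\max\{r,s\}^2}{r\,\nu(s)}\Delta(s,r).$$

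Add (14) and (19), keeping only the first bracket of (14) and the second of (19). These two brackets have sum $2-\varphi B(u-v,v)\ge2-J$, and (17) follows.

(b) A functional $\chi$ with $\|\chi\|\le1$ is the inner product with a unit vector of the Hilbert space $E\oplus\mathbb R$. For unit vectors $z,z'\in E$, the triangle inequality for angles therefore gives

$$|\arccos\chi z-\arccos\chi z'|\le\angle(z,z')\le\arccos\chi z+\arccos\chi z'.\tag{20}$$

Define $a,b,c,d\in[0,\pi]$ by

$$\cos a=\langle B(u,v),v\rangle,\qquad\cos b=\langle B(u,u),v\rangle,$$

$$\cos c=-\langle B(v,w),w\rangle,\qquad\cos d=-\langle B(v,v),w\rangle.$$

The right half of (20) gives $\angle(u,v)\le a+b$ and $\angle(v,w)\le c+d$. Using the left half twice, we obtain

$$\pi-d=\arccos\langle B(v,v),w\rangle\le a+\angle(u,v)+\angle(v,w)\le2a+b+c+d.$$

Thus $\pi/2-d\le a+b/2+c/2$. The function $\sin\min\{\tau,\pi/2\}$ is nondecreasing and subadditive for $\tau\ge0$. Consequently,

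$$\cos d\le Z:=2\sin\tfrac a2+\sin\tfrac b2+\sin\tfrac c2,$$

the case $d\ge\pi/2$ being trivial. Now use (14) with $\varphi=\langle\cdot,v\rangle$, (19) with $\varphi=\langle\cdot,w\rangle$, and the Cauchy–Schwarz inequality:

$$\begin{aligned}\frac{\Delta(s,r)+\Lambda\Delta(t,s)}{\alpha_2s^2}&\ge\frac{1-\cos d}2+2\Big(\frac rs\sin^2\frac c2+\frac{\Lambda t}s\sin^2\frac a2+\frac{\Lambda t^2}{2s^2}\sin^2\frac b2\Big)\\&\ge\frac{1-Z}2+\frac{2Z^2}K\ \ge\ \frac12-\frac K{32}.\end{aligned}$$

This is (18). ∎

Outside $U(0,\delta_0)$ the errors need not decrease at every step, so we need a different convergence criterion. Call $(t,s,r)\in(0,\infty)^3$ a *critical triple* of $F$ if $s\ge t$, $r\ge t$, and $(t,s,r)$ belongs to the closure of the set of triples $(\|x\|,\|G(x)\|,\|G^2(x)\|)$.

**LEMMA 3.** *Let $F\in T$ and $0<\rho<\delta$, with $g(\rho)\le\min\{\alpha,\delta\}$. If $F$ has no critical triple with $t<\rho$, then (2) is well defined and converges quadratically to $0$ for every $x_0\in U(0,\rho)$.*

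*Proof.* If $0<\|x\|<\rho$, then $G(x)$ and $G^2(x)$ exist by Lemma 1. One of them has norm less than $\|x\|$, since otherwise their norms would give a critical triple.

Unless some iterate is zero, put $n_0=0$ and let $n_{j+1}$ be the first of $n_j+1,n_j+2$ at which the norm is less than $\|x_{n_j}\|$. This shows that all iterates exist and that $\|x_{n_j}\|$ decreases to $\mu=\inf_n\|x_n\|$. The triples $(\|x_{n_j}\|,\|x_{n_j+1}\|,\|x_{n_j+2}\|)$ are bounded, because $g(\|x_0\|)<\delta$. If $\mu>0$, any limit point of them is critical. Hence $\mu=0$, and some iterate lies in $U(0,\delta_0)$. ∎

For $\rho$ as in Lemma 3, continuity shows that a critical triple with $t<\rho$ satisfies the conclusions of Lemma 2, and also

$$\delta_0\le t\le s\le g(t)<\min\{\alpha,\delta\},\qquad t\le r\le g(s).\tag{21}$$

Put $q=s/t$. Since $s(1-\ell(t))\le\nu(t)\le t^2L(t)/2$, we have

$$tL(t)\ge2q(1-\ell(t)).\tag{22}$$

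Together with $1>\ell(s)\ge\ell(t)+(q-1)tL(t)$, this gives $2q(q-1)<1$. Thus $1\le q<7/5$.

We can now define the new radius. For $0<\theta<1$, multiply the quadratic term in the numerator of $g$ by $\theta$:

$$g_\theta(t)=\frac{\nu(t)-\frac12(1-\theta)\alpha_2t^2}{1-\ell(t)}.$$

The quotient $g_\theta(g(t))/t$ increases strictly from $0$ to $\infty$ on $(0,g^{-1}(\delta))$. Hence the equation

$$g_\theta(g(t))=t\tag{23}$$

has exactly one root $\rho_\theta$ in that interval. Since $g_\theta(\delta_0)<\delta_0$, we have $\rho_\theta>\delta_0$.

**THEOREM 1.** *Suppose that either*

(a) *$E_1$ satisfies (7) and $\theta=(3+J)/5$, or*

(b) *$E_1$ is a Hilbert space and $\theta=1/4$.*

*Then, for every $F\in T$, Newton's method (2) is well defined and converges quadratically to $x^*$ whenever*

$$\|x_0-x^*\|<\min\{\beta,\rho_\theta\}.\tag{24}$$

*This radius is strictly greater than $\delta_0$.*

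*Proof.* By Lemma 3 it suffices to exclude a critical triple with $t<\min\{\beta,\rho_\theta\}$. Suppose there is one, and put

$$\Gamma(\xi)=\Delta(\xi,t)-\tfrac12(1-\theta)\alpha_2\xi^2=(1-\ell(\xi))(g_\theta(\xi)-t).$$

Then $\Gamma(g(t))<0$. For $s\le\xi\le g(t)$, (22) gives

$$\Gamma'(\xi)\ge L(\xi)(t+\theta\xi)\ge\Lambda(1-\ell(t)),\qquad\Lambda:=2q(1+\theta q).$$

Integration over $[s,g(t)]$ yields $\Gamma(s)<-\Lambda\Delta(t,s)$. Since $\Delta(s,r)\le\Delta(s,t)$, we obtain

$$\Delta(s,r)+\Lambda\Delta(t,s)<\tfrac12(1-\theta)\alpha_2s^2.\tag{25}$$

Both terms on the left are nonnegative.

In case (b), the inequalities $r\ge t$ and $q<7/5$ give

$$K\le q+\frac{8+4q}{4+q}<4.$$

Hence (18) contradicts (25).

In case (a) we have $\theta\ge4/5$, $2-J=5(1-\theta)$ and $\Lambda\ge q^2$. If (16) holds, then (10) gives $\Lambda\Delta(t,s)\ge(2-J)\alpha_2s^2/2$, contrary to (25).

Suppose that (17) holds. By (10), $\theta g\le g_\theta$, so

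$$r\le g(s)\le g_\theta(g(t))/\theta<5t/4.$$

It follows that $\max\{r,s\}^2/r\le5q^2t/4$. Also $\nu(s)\ge q^2\nu(t)\ge q^2t/3$. The coefficient of $\Delta(s,r)$ in (17) is therefore less than $5$. As $s/2<t$, we get

$$\Delta(t,s)+5\Delta(s,r)\ge\tfrac52(1-\theta)\alpha_2s^2,$$

which again contradicts (25). ∎

**REMARK 1.** Lemmas 1–3 and Theorem 1 use only (9). They remain true for every $C^2$ operator satisfying (9) on $U(0,\min\{\alpha,\delta\})$, where $L$ is any continuous nondecreasing function on $[0,\delta]$ with $L(0)=\alpha_2>0$ and $\ell(\delta)=1$. This covers Hölder conditions on $F^{(m)}$, as considered in [1, Remark 5].

We turn to exact radii. Let $M$ be the set of even integers in $[2,m]$, and put

$$p_k(t,s)=\int_0^t\frac{\alpha_k\xi^{k-2}}{(k-2)!}(s+\xi)\,d\xi=\frac{\alpha_k}{k!}t^{k-1}(ks+(k-1)t).$$

Let $\Sigma$ be the set of $t\in(0,\beta)$ for which there are $s\ge t$ and $\sigma_k\in[0,1]$ $(k\in M)$ with

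$$\Delta(t,s)\ge2\sum_{k\in M}\sigma_kp_k(t,s),\qquad\Delta(s,t)\ge2\sum_{k\in M}(1-\sigma_k)p_k(s,t).\tag{26}$$

Define $\rho^*=\inf(\Sigma\cup\{\beta\})$. The two polynomial inequalities (26) detect cycles of period two. The idea that such cycles bound real Newton basins is classical; see Barna [4].

**THEOREM 2.** *We have $R(\mathbb R)=\rho^*$. Moreover, $R(E_1)\le\rho^*$ for every $E_1$.*

*Proof.* Let $E=\mathbb R$ and $F\in T$. For $k\in M$ write $F^{(k)}(0)=-(1-2\sigma_k)\alpha_k$ with $\sigma_k\in[0,1]$. Let $\tau_x(y)=F(x)+F'(x)(y-x)$ be the tangent at $x$. For $0<t,s<\alpha$, (8) and (15) give

$$\begin{aligned}\tau_t(-s)&\le\Delta(t,s)-2\sum_{k\in M}\sigma_kp_k(t,s),\\-\tau_{-s}(t)&\le\Delta(s,t)-2\sum_{k\in M}(1-\sigma_k)p_k(s,t).\end{aligned}\tag{27}$$

Both are equalities for the following member of $T$:

$$F_\sigma(x)=x-\sum_{k\in M}(1-2\sigma_k)\frac{\alpha_k}{k!}x^k-\sum_{\substack{2\le k\le m+1\\k\notin M}}\frac{\alpha_k}{k!}|x|^{k-1}x.$$

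*Lower bound.* We claim that if $0<|x|=t<\rho^*$, then some iterate of $x$ exists and has modulus less than $t$. Replacing $F(x)$ by $-F(-x)$ if necessary, assume $x=t$. Since $F'>0$ on $[-t,t]$, we have $G(t)<t$. So we need only consider $G(t)=-s_1$ with $t\le s_1\le g(t)<\alpha$.

For $s\in[t,s_1]$ we have $\tau_t(-s)\ge0$, so the first inequality in (26) holds. Since $t\notin\Sigma$, the second fails, and (27) gives $\tau_{-s}(t)>0$.

If $F'$ had zeros in $[-s_1,-t]$, the largest one, $-s$, would satisfy $\tau_{-s}(t)=F(-s)<0$. Hence $F'>0>F$ on this interval, and $y<G(y)<t$ for every $y$ in it. By compactness, $G(y)-y$ has a positive minimum there. The orbit therefore enters $(-t,t)$, which proves the claim.

It follows that every orbit with $|x_0|<\rho^*$ is well defined. Suppose $\mu=\inf_n|x_n|>0$. By the claim the infimum is not attained, so a subsequence tends to a point $\bar x=\pm\mu$. For some $j$, the map $G^j$ is defined and continuous near $\bar x$, and $|G^j(\bar x)|<\mu$. This contradicts the definition of $\mu$. Thus $\mu=0$, and the orbit converges.

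*Upper bound.* If all $\sigma_k=0$, the Newton operator of $F_\sigma$ equals $-g$ on $(0,\beta)$. The method then breaks down for $x_0=\beta$: either $x_1=-\alpha$ is outside the domain, or $\alpha=\infty$ and $F_\sigma'(\beta)=0$. So $R(\mathbb R)\le\beta$.

Next let $t\in\Sigma$, choose $s$ and $\sigma$ as in (26), and take $F=F_\sigma$. Note that $s\le g(t)<\alpha$. Suppose the method converges to $0$ from every point of $[0,t]$. Equality in (27) gives $G(t)\le-s$, so $G(x)=-s$ for some $x\in(0,t]$.

As $G([0,x])\supseteq[-s,0]$, the derivative $F'$ has no zero in $[-s,0]$ and is therefore positive there. Now $\tau_{-s}(t)\le0$ gives $G^2(x)\ge t\ge x$. But $G^2$ is continuous on $[0,x]$, and $G^2(\xi)<\xi$ for small $\xi>0$. So $G^2$ has a fixed point in $(0,x]$, a contradiction. Hence $R(\mathbb R)\le t$.

Finally, in any space $E_1$ choose $e$ and $\varphi$ with $\|e\|=\|\varphi\|=\varphi e=1$. For a normalized scalar $F\in T$, the operator $x\mapsto x+(F(\varphi x)-\varphi x)e$ belongs to $T$ and reproduces the scalar iteration on $\mathbb Re$. Thus $R(E_1)\le R(\mathbb R)$. ∎

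Combining Theorems 1 and 2 gives the following.

**COROLLARY 1.** *Under (a) or (b) of Theorem 1, if $\delta_0<\alpha\le g(\rho_\theta)$, then $R(E_1)=g^{-1}(\alpha)$. In this range the radius (24) is exact.*

**REMARK 2.** For $m=2$, the number $\rho^*$ is found from a single equation. Put $q=s/t$, $X=(1-2\sigma_2)\alpha_2t/2$ and $W=\alpha_3t^2/6$. Then (26) reads

$$X(2q+1)+W(3q+2)\ge q,\qquad-Xq(q+2)+Wq^2(2q+3)\ge1.$$

Multiplying these by $q(q+2)$ and $2q+1$ respectively and adding, we get

$$\alpha_3t^2\ge Y(q):=\frac{6(q^2+q+1)}{q(4q^2+7q+4)}.\tag{28}$$

Here $1\le q\le g(t)/t$, and $Y$ decreases from $6/5$ to $0$ on $[1,\infty)$. Conversely, for $\sigma_2=0$ and $q=g(t)/t$, the first inequality is an equality and the second is equivalent to (28).

Hence $\rho^*=\beta$ if $\alpha_3=0$. If $\alpha_3>0$, then $\rho^*=\min\{\beta,t^*\}$, where $t^*$ is the unique root in $(\delta_0,\delta)$ of

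$$\alpha_3t^2=Y(g(t)/t).\tag{29}$$

When the terms of even order are small, the line is already the worst case among Hilbert spaces.

**THEOREM 3.** *Let $E_1$ be a real Hilbert space, and assume*

$$\eta:=\sum_{k\in M}\frac{\alpha_k\delta^{k-1}}{(k-1)!}\le\frac1{40m^2}.\tag{30}$$

*Then $R(E_1)=\rho^*$ for every $\alpha>\delta_0$.*

*Proof.* By Theorem 2 only the lower bound is needed. Let $L_M$ be the sum of the terms of $L$ with $k\in M$, and put

$$P(t,s)=\sum_{k\in M}p_k(t,s),\qquad\kappa(t,s)=\frac s{s+t}\int_0^t\xi\,(L-L_M)(\xi)\,d\xi.$$

We have $P(t,s)\le\eta(t+s)$ for $t\le\delta$, and $\delta L_M(\delta)\le(m-1)\eta\le1/160$.

Let $\delta_0\le t<\rho^*$ and $t\le s\le g(t)$. Since $t\notin\Sigma$, the choice $\sigma_k=0$ in (26) shows that

$$\Delta(s,t)<2P(s,t).\tag{31}$$

If $s\le\delta$, then (10) gives $2P(s,t)\le4\eta s\le12\eta\nu(s)$. Hence $(1-12\eta)\nu(s)<t(1-\ell(s))$, which excludes $s=\delta$. Therefore

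$$g(t)<\delta,\qquad g(s)<\frac t{1-12\eta}<1.1\,t.\tag{32}$$

In particular, $\rho=\rho^*$ is admissible in Lemma 3.

Suppose $(t,s,r)$ is a critical triple with $t<\rho^*$. By (21) and (32), both $s$ and $r$ lie in $[t,1.1t)$. Bernoulli's inequality gives $q^{m-1}\le(1-12(m-1)\eta)^{-1}<1.1$. Consequently $p_k(s,r)\le1.21\,p_k(t,s)$ for $k\in M$. Using also $\int_0^t\xi(L-L_M)\,d\xi\ge(\frac13-\eta)t$, we obtain

$$2p_k(s,r)\le3p_k(t,s),\qquad P(s,r)<2.2\,\eta t,\qquad\min\{\kappa(t,s),\kappa(s,r)\}>0.15\,t.\tag{33}$$

By (10), $tL(t)\ge2/3$. Thus, for $s\le\xi\le g(t)$, (22) gives

$$\frac{d}{d\xi}[\Delta(\xi,t)-2P(\xi,t)]=(t+\xi)(L-2L_M)(\xi)\ge\tfrac32tL(t)\ge3(1-\ell(t)).$$

Integrate over $[s,g(t)]$ and use (31) at the endpoint $g(t)$. Since $\Delta(s,r)-2P(s,r)$ decreases in $r$, we find

$$\Delta(s,r)+3\Delta(t,s)<2P(s,r).\tag{34}$$

Both (33) and (34) persist in a neighborhood of the triple. We may therefore assume that they hold for actual points $x=tu$, $G(x)=-sv$, $G^2(x)=rw$, with unit vectors $u,v,w$. Put $\phi=\|u-v\|$ and $\psi=\|v-w\|$. For $k\in M$ write

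$$-\langle F^{(k)}(0)(z_1,\dots,z_k),z\rangle=\alpha_kA_k(z_1,\dots,z_k;z),\qquad\|A_k\|\le1.$$

For $0\le\xi\le t$ we have

$$\|sv+\xi u\|=\sqrt{(s+\xi)^2-s\xi\phi^2}\le s+\xi-\frac{s\xi\phi^2}{2(s+t)}.$$

Take the inner product of (12) with $v$. Separate the terms with $k\in M$ by (8), and use the last bound for the rest. Doing the same for the second step, we get

$$\Delta(t,s)\ge\tfrac12\kappa(t,s)\phi^2+\sum_{k\in M}p_k(t,s)\min_{z\in\{u,v\}}[1-A_k(u,\dots,u,z;v)],$$

$$\Delta(s,r)\ge\tfrac12\kappa(s,r)\psi^2+\sum_{k\in M}p_k(s,r)\min_{z\in\{v,w\}}[1+A_k(v,\dots,v,z;w)].$$

As a function of any one of its unit arguments, $\sqrt{2(1-A_k)}$ is the distance to a fixed unit vector of $E\oplus\mathbb R$, so it is 1-Lipschitz. If the first minimum is $y_k^2/2$ with $y_k\ge0$, the second is therefore at least

$$2-\tfrac12(y_k+m\phi+2\psi)^2\ge2-y_k^2-(m\phi+2\psi)^2.$$

With (33), this gives

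$$\Delta(s,r)+3\Delta(t,s)\ge2P(s,r)+0.075\,t(3\phi^2+\psi^2)-2.2\,\eta t(m\phi+2\psi)^2.$$

Now $(m\phi+2\psi)^2\le\frac43m^2(3\phi^2+\psi^2)$, and $2.2\cdot\frac43m^2\eta<0.075$ by (30). This contradicts (34), and Lemma 3 completes the proof. ∎

The last theorem shows that Theorem 1 needs some restriction on the space, and that the obstruction first appears in dimension three.

**THEOREM 4.** (a) *If $E_1$ contains an isometric copy of $\ell_\infty^3$, or an isometric copy of $\ell_1^3$ that is the range of a projection of norm one, then $R(E_1)=\delta_0$.*

(b) *If $\dim E_1\le2$, then $R(E_1)>\delta_0$.*

*Proof.* (a) We construct unit vectors $u_n$, indexed modulo 3, and symmetric $k$-linear operators $B_k$ $(2\le k\le m+1)$ of norm at most one such that

$$B_k(u_n^k)=-u_{n+1},\qquad B_k(u_n^{k-1},u_{n+1})=u_{n+1}.\tag{35}$$

Here exponents denote repeated arguments. Given these, $F(x)=x-\sum_{k=2}^{m+1}\alpha_kB_k(x^k)/k!$ belongs to $T$, and

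$$F(tu_n)+F'(tu_n)(tu_{n+1}-tu_n)=-\Delta(t,t)u_{n+1}.$$

Since $\Delta(\delta_0,\delta_0)=0$, the points $\delta_0u_n$ form a Newton cycle, and so $R(E_1)=\delta_0$.

By the Hahn–Banach theorem, a copy of $\ell_\infty^3$ is always the range of a projection of norm one. Composing with the projection, we see that it suffices to achieve (35) in $\ell_1^3$ and in $\ell_\infty^3$.

In $\ell_1^3$, let $u_n$ be the basis vectors. Then (35) prescribes $B_k$ on six distinct unordered tuples of basis vectors. Set $B_k=0$ on the others. The resulting operator has norm one.

In $\ell_\infty^3$, take $u_0=(-1,1,1)$, $u_1=(1,-1,1)$ and $u_2=(1,1,-1)$. Fix $k$ and a coordinate, and let $\varepsilon_n$ be that coordinate of $-u_{n+1}$. These three signs are not all equal, so $\varepsilon_{a+2}=(-1)^k\varepsilon_{a+1}$ for some $a$.

Let $e,e'$ be the basis of $\ell_1^2$, and define a linear map $\Pi:\ell_\infty^3\to\ell_1^2$ by

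$$\Pi u_a=e,\qquad\Pi u_{a+1}=e',\qquad\Pi u_{a+2}=-e'.$$

It has norm one, since the vertices of the cube are $\pm u_n$ and $\pm(u_0+u_1+u_2)$. Define a symmetric $k$-linear form $b$ of norm one on $\ell_1^2$ by

$$b(e^k)=\varepsilon_a,\qquad b(e^{k-1},e')=-\varepsilon_a,\qquad b((e')^k)=b((e')^{k-1},e)=\varepsilon_{a+1},$$

with value zero on the other basis tuples. For $k=2$ this is consistent, because then $\varepsilon_{a+1}=-\varepsilon_a$. Taking $b(\Pi\,\cdot,\dots,\Pi\,\cdot)$ as the chosen coordinate of $B_k$ gives (35).

(b) If (7) fails for every $J<2$, compactness yields unit vectors with $\|u\pm v\|=2$, and then $E_1$ is isometric to $\ell_1^2$. By Theorem 1, only this space remains.

Suppose $R(\ell_1^2)=\delta_0$. Then there are $F_j\in T$ and starting points $x_0^j$, with $\|x_0^j\|\to\delta_0$, from which the method fails. By induction on $n$, the iterate $x_n^j$ exists for large $j$ and $\|x_n^j\|\to\delta_0$, because $\delta_0\le\|x_{n+1}^j\|\le g(\|x_n^j\|)$.

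Pass to a subsequence along which $-F_j''(0)/\alpha_2\to B$ and $x_n^j\to\delta_0u_n$ for every $n$. In the limit, (14) shows that

$$\|\varphi\|=\varphi u_{n+1}=1\quad\Longrightarrow\quad\varphi B(u_n,u_{n+1})=1=-\varphi B(u_n,u_n).\tag{36}$$

Hence $\|u_{n+1}-u_n\|=2$ for all $n$. We can therefore choose $\varphi$ of norm one with $\varphi u_{n+1}=1=-\varphi u_{n+2}$. Apply (36) to $\varphi$ at index $n$ and to $-\varphi$ at index $n+1$. This gives $\varphi B(u_n+u_{n+1},u_{n+1})=2$, so $\|u_n+u_{n+1}\|=2$ as well.

Thus consecutive $u_n$ have disjoint supports, and they are alternately $\pm e$ and $\pm e'$. The norming functionals of such a vector span the dual space, so (36) implies $B(u_n,u_{n+1})=u_{n+1}$. Since $u_2=\pm u_0$, we get $u_1=B(u_0,u_1)=\pm B(u_1,u_2)=\pm u_2$, which is impossible. ∎

**REMARK 3.** By Theorems 1 and 4, the radius $\delta_0$ is exact in the real spaces $\ell_p^N$ $(N\ge3)$, $\ell_p$ and $L_p[0,1]$ if and only if $p=1$ or $p=\infty$. It is also exact in $C[0,1]$.

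## 3. Applications

The new radii are computed from the same constants as $\delta_0$, so no further information about $F$ is needed.

**EXAMPLE 1.** Take $m=2$, $\alpha=\alpha_2=1$ and $\alpha_3=e$. These are the constants used in [1] for $F(x)=e^x-1$, and they give $\delta_0=0.411\ldots$. Equation (29) gives $t^*=0.474\ldots$, with $g(t^*)<1$. Hence the exact radius of this class on the line is

$$R(\mathbb R)=0.474\ldots$$

In an arbitrary Hilbert space, Theorem 1 gives the radius $\rho_{1/4}=0.419\ldots$ for the same constants.

**EXAMPLE 2.** Consider quadratic operators, so that $m=2$, $\alpha_3=0$ and $\alpha=\infty$. Scale so that $\alpha_2=1$. Then $\delta_0=2/3$ and

$$g(t)=\frac{t^2}{2(1-t)},\qquad g_{1/4}(t)=\frac{t^2}{8(1-t)}.$$

Equation (23) becomes $15t^3+16t^2-64t+32=0$, and $\rho_{1/4}=0.7096\ldots$.

For an upper bound, identify the Euclidean plane with $\mathbb C$ and regard $F(z)=z-\bar z^2/2$ as a real system. It belongs to $T$. Its derivative $h\mapsto h-\bar z\bar h$ is singular exactly when $|z|=1$, and

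$$G(z)=-\frac{\bar z^2+|z|^2z}{2(1-|z|^2)}.$$

The point $z_0=0.706+0.14i$ has modulus less than $0.72$. Its iterates, which have rational coordinates, are to three decimals

$$z_1=-0.876+0.130i,\qquad z_2=-0.147-0.764i,\qquad z_3=0.827+0.873i.$$

Thus $|z_3|>1$. If the method were well defined from every point of the segment $[0,z_0]$, then $|G^3|$ would be continuous there and would omit the value $1$. This is impossible, since $G^3(0)=0$. The example extends to higher dimensions by orthogonal projection. Together with Theorems 2 and 4, we obtain:

| Real space | Exact radius $R$ |
|---|---|
| $\ell_1^N$, $\ell_\infty^N$ $(N\ge3)$ | $2/3$ |
| Hilbert space of dimension at least 2 | $0.7096<R<0.72$ |
| $\mathbb R$ | $1$ |

In the middle row, Theorem 1 achieves more than four fifths of the largest possible gain over $2/3$.

The planar system satisfies $\|F'(z)-F'(z')\|=|z-z'|$ for all $z,z'$. Its Lipschitz, center-Lipschitz and radial constants therefore all equal $1$ on every ball about the solution. No choice of majorant in [6] or [11] gives more than $2/3$ for this system, whereas Theorem 1 guarantees convergence for $|z_0|\le0.7096$.

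**EXAMPLE 3.** Let $E_1$ be a real or complex Hilbert space. Let $F$ be analytic on $U(x^*,1/\gamma)$ and satisfy Smale's condition

$$\|F'(x^*)^{-1}F^{(k)}(x^*)\|\le k!\,\gamma^{k-1}\qquad(k\ge2).$$

The known radius of convergence is $(5-\sqrt{17})/(4\gamma)=0.2192\ldots/\gamma$; see [8, Theorem 4.8]. After scaling to $\gamma=1$, Remark 1 applies with $L(t)=2/(1-t)^3$, and

$$g(t)=\frac{t^2}{1-4t+2t^2},\qquad g_{1/4}(t)=\Big(1-\frac34(1-t)^2\Big)g(t).$$

We have $g(0.223)=0.2397\ldots<\delta=1-1/\sqrt2$ and $g_{1/4}(g(0.223))=0.208\ldots<0.223$. Newton's method therefore converges whenever $\|x_0-x^*\|\le0.223/\gamma$.
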